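# Latent Agents in Sparse Networks: Estimation beyond Approximate Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform has $n$ periods of data on some of the $N$ agents of an unknown network. It wants the matrix $H^{-1}$ that maps their covariates to their outcomes. Ata, Belloni and Candogan estimate this matrix with error $O(s\sqrt{\log N/n}+r)$ when it is within $r$ of an $s$-sparse matrix. That bound can be large even for sparse networks, and we improve it in three ways. First, we recover it with only two moments for the shocks, and we sharpen it under positive externalities and diagonal dominance. Second, for such networks with randomly participating agents, we show that sparsity of the network itself suffices: at degree $s$, the spectral error vanishes once $n\gg s^2\log^5N$. This sample size is optimal up to logarithms. Third, we find the minimax rates in the matrix 1- and ∞-norms for bounded-degree networks. Under random participation they improve the earlier exponent and have a phase transition at the percolation threshold.

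## 1. Introduction

Firms that exploit network effects rarely observe everyone in the network. Ata, Belloni and Candogan (2018), henceforth ABC, study the resulting estimation problem. Their main result (Theorem 1, with the thresholds of their Theorem 2) assumes that $H^{-1}$ is within $r$ of a matrix with $s$ nonzero entries per row and column. It gives an estimator whose error in the matrix 1- and ∞-norms is at most

$$Cs\eta+3r,\qquad \eta=\sqrt{\log N/n}.\tag{1}$$

To our knowledge, this is the best published guarantee for the problem.

The sparsity in (1) is that of $H^{-1}$, which collects influence along paths of every length. Suppose that each agent has $d$ ties of total weight $\rho<1$. Keeping paths of length up to $k$ gives $s\approx d^k$ and $r\approx\rho^k$, so (1) becomes $\eta^{\log(1/\rho)/\log(d/\rho)}$. The exponent tends to zero as $d$ grows. This raises two questions. (i) Can sparsity of the network replace sparsity of $H^{-1}$? (ii) How much of the loss is really caused by latent agents?

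### 1.1. Estimating Network Effects in Sparse Networks

Our first contribution (Theorem 1) strengthens ABC's theorem in its own setting. We obtain its rate and its linear expansion without fourth moments, bounds on maximal shocks, or growth conditions on $s$. For the networks in ABC's applications, we replace (1) by a quantity that counts only direct ties and paths through latent agents. This quantity is never of larger order than (1), and it can be polynomially smaller.

Our second and main contribution (Theorem 2) answers question (i). Suppose that each agent is latent independently with a known probability $q<1$, and that the *network* has an $(s,r)$-sparse approximation. We construct an estimator with spectral error

$$O\big((s\eta\log^2N)^{\alpha}+r\big).$$

The exponent $\alpha>0$ depends only on $q$, and equals $1/6$ for $q\le1/2$. No sparsity condition is placed on $H$ or $H^{-1}$. The estimator reconstructs the combined effect of entries that lie far below the noise level.

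Our third contribution (Theorem 3) answers question (ii). We determine the minimax rates for bounded-degree networks in ABC's norms, including logarithmic factors. If $qd<1$, latent agents cost at most a logarithm. If $qd>1$, they change the exponent. In both regimes, ABC's estimator has a strictly worse exponent.

### 1.2. Applications: Targeting Decisions

Revenue losses depend on the estimate of $H^{-1}$ only through its spectral error. Theorem 2 therefore gives asymptotically optimal prices from a sample that is nearly quadratic in the degree (Section 4).

### 1.3. Related Literature

*Estimation of unknown networks:* de Paula et al. (2025) and Juodis et al. (2026) recover sparse ties from panel data, and Li et al. (2026) treat noisy measurements of ties. These papers observe the outcomes of all agents. ABC announce a companion paper on estimating $H$ under approximate sparsity (Ata et al. 2020), which we have not seen. We do not claim the idea of estimating $H$ first. Algorithm 1 combines known devices: balancing weights (Javanmard and Montanari 2014, Athey et al. 2018), truncation (Fan et al. 2021), and constrained inversion (Cai et al. 2011).

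*Hidden and sampled nodes:* Chandrasekaran et al. (2012) model a few hidden variables by a low-rank term. Santos et al. (2018) recover the links within a small observed set. Chandrasekhar and Lewis (2016) correct regressions that use sampled networks. These works do not give matrix-norm rates for $H^{-1}$ with a constant fraction of latent agents.

*Reweighting and random walks:* Our alternating weights go back to Good and Toulmin (1956). Their Poisson smoothing is due to Orlitsky et al. (2016), and the form in Lemma 2 follows Klusowski and Wu (2020). The stability identity (7) comes from the analysis of Nyström's method (Anselone 1971). Durfee et al. (2019) use random terminals to shorten the walks that form a Schur complement. Our exploration in Appendix D treats heavy vertices first, as in Andersen et al. (2006).

## 2. Model and Preliminaries

We use ABC's model. The set $V$ of agents splits into observable agents $O$ and latent agents $L$. Outcomes in period $t$ are

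$$y^{(t)}=M^{-1}(a+\xi^{(t)}-p^{(t)}),\qquad M=\Lambda-G.$$

Here $\Lambda$ is diagonal, $G_{ij}$ is the influence of $j$ on $i$, $\xi^{(t)}$ is a shock, and the latent covariates $p_L^{(t)}$ are constant. Put

$$K=M^{-1},\qquad H=M_{OO}-M_{OL}M_{LL}^{-1}M_{LO},\qquad W=H^{-1}=K_{OO}.$$

For an intercept vector $v$ and a reduced-form shock $\varepsilon$, the data satisfy

$$y_O^{(t)}=\Theta x^{(t)}+\varepsilon^{(t)},\qquad \Theta=(v,-W),\quad x^{(t)}=(1;p_O^{(t)}).$$

Write $\|A\|_\diamond=\max\{\|A\|_1,\|A\|_\infty\}$ for the largest absolute row or column sum, so that $\|A\|_2\le\|A\|_\diamond$. The largest absolute entry is $\|A\|_{\max}$. Absolute values, minima and inequalities of matrices are entrywise, and $\circ$ is the entrywise product. The average over periods is $\mathbb E_n$.

Let $N\ge\max\{|O|,3\}$ be known, and put $\ell=\log N$ and $\eta=\sqrt{\ell/n}$. We assume $\eta\le1$. Theorem 1 allows $N=|O|$, as in ABC. Elsewhere $N=|V|$.

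**Assumption 1.** Given $O$, the observations are i.i.d., $E[\varepsilon\mid x]=0$, and $\Sigma=E[xx^T]$ is invertible. A known constant $C_0$ bounds $\|x\|_\infty$, $\|v\|_\infty$, $\|W\|_\diamond$, every $E[\varepsilon_k^2\mid x]$, and every $(\Sigma^{-1})_{jj}$.

The hypotheses of ABC's main theorem imply Assumption 1.

**Assumption 2.** $M=I-P$, where $P\ge0$ and $\|P\|_\diamond\le\rho$ for a known $\rho\in(0,1)$.

This is the setting of ABC's applications after a change of units. They take $G\ge0$, $\Lambda_{ii}\le\bar\lambda$, and row and column diagonal dominance with margin $\zeta$. Multiplying outcomes by $\bar\lambda$ gives $P=I-(\Lambda-G)/\bar\lambda$ and $\rho=1-\zeta/\bar\lambda$.

**Assumption 3 (random participation).** The network is fixed, and each agent is latent independently with a known probability $q\in[0,1)$. We write $\pi=1-q$.

The constants $c,C>0$ depend only on $C_0,\rho,q$, and in Section 5 also on $d$.

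The weight $P(\omega)$ of a walk $\omega$ is the product of the entries of $P$ along it. We write $\operatorname{int}\omega$ for the *set* of its intermediate vertices.

**Lemma 1.** Under Assumption 2, $H=I-Q$, where $Q_{ij}$ is the total weight of the walks of positive length from $i$ to $j$ with $\operatorname{int}\omega\subseteq L$. Moreover, $\|Q\|_\diamond\le\rho$ and $0\le Q\le W$.

## 3. Estimators for Large Networks

### 3.1. Measures of Sparsity

Following ABC, a matrix $A$ has an *$(s,r)$-sparse approximation* if $\|A-\bar A\|_\diamond\le r$ for some $\bar A$ with at most $s$ nonzero entries in each row and column. Define

$$\psi_t(A)=\|\min(|A|,t)\|_\diamond .$$

Every $(s,r)$-sparse approximation gives $\psi_t(A)\le st+r$. Also, $\psi_{Ct}(A)\le C\psi_t(A)$ for $C\ge1$.

### 3.2. The Estimation Algorithms

Soft thresholding at level $\mu$ maps each entry $z$ to $\operatorname{sign}(z)(|z|-\mu)_+$. Fix a sufficiently large constant $C_1$, then a sufficiently large $C_2$, and put $\mu=C_2\eta$. An output is set to zero if a step that it needs is undefined.

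**Algorithm 1.**

1. For each $j\in\{0\}\cup O$, find the vector $u_j\in\mathbb R^n$ of least Euclidean norm with $\|\mathbb E_n[u_jx]-e_j\|_\infty\le C_1\eta$.
2. Let $T$ clip to $[-1/\eta,1/\eta]$. Define $\check\Theta=(\check v,-\check W)$ by $\check\Theta_{kj}=\mathbb E_n[T(u_jy_k)]$. Soft-threshold $\check W$ at $\mu$ to obtain $\hat W^0$.
3. Find $\check H$ with $\|\check H\|_\infty\le2$ and $\|\check H\check W-I\|_{\max}\le2\mu$.
4. Soft-threshold $I-\check H$ at $8\mu$ to obtain $\hat Q$. Set $\hat W=(I-\hat Q)^{-1}$.

The second algorithm restores what thresholding removes. To see the idea, cap the response matrix by setting $U=\min(K,\tau)$, and let $X=K-U$. Then

$$(I-A)U=S,\qquad A=UM=I-XM,\qquad S=U-UMU=X-XMX.\tag{2}$$

The expressions in $X$ show that $A$ and $S$ are nearly sparse, even when $U$ is dense. The expressions in $U$ involve only small entries of the capped matrix, which lets us replace sums over all agents by reweighted sums over the observable ones. We need a nearly unbiased substitute for $M$, and we build it from walks among observable agents.

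Given $s\ge1$, put $\theta=q/\pi$ and

$$\alpha=\frac1{6+36(\theta-1)_+},\qquad \delta=\min\{(s\eta\ell^2)^\alpha,\tfrac12\},\qquad B=\delta^{-2(\theta-1)_+},$$

$$\tau=\frac{\delta^2}{B^8\ell},\qquad \tau'=\frac{(1-\rho)\tau^2\delta}{s}.$$

If $\theta\le1$, let $\phi(j)=(-\theta)^j$. Otherwise let $\phi(j)=(-\theta)^j\Pr(J\ge j)$, where $J$ is Poisson with mean $2\log(1/\delta)$. Let $\Omega_O(i,j)$ be the set of walks in $O$ of positive length from $i$ to $j$ whose intermediate vertices avoid $i$ and $j$.

**Algorithm 2.**

1. Set $\hat M=\pi^{-1}I-\hat P$, where
$$\hat P_{ij}=\pi^{-|\{i,j\}|}\sum_{\omega\in\Omega_O(i,j)}\hat Q(\omega)\,\phi(|\operatorname{int}\omega|).$$
2. Set $\hat U=\min(\hat W,\tau)$, $\hat\chi=\min(\hat W/\tau',1)$, and
$$\hat A=\hat\chi\circ(\hat U\hat M),\qquad \hat S=\hat\chi\circ(\hat U-\hat U\hat M\hat U).$$
3. Return $\hat W^{\rm c}=\hat W-\hat U+(I-\hat A)^{-1}\hat S$. Replace it by zero if its spectral norm exceeds $2/(1-\rho)$.

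### 3.3. Convergence Rates

**Theorem 1.** Under Assumption 1, the following hold with probability at least $1-N^{-2}$.

(i) $\|\check\Theta-\Theta\|_{\max}\le\mu$ and $\|\hat W^0-W\|_\diamond\le C\psi_\eta(W)$.

(ii) If Assumption 2 holds, then $\|\hat W-W\|_\diamond\le C\psi_\eta(Q)\le C\psi_\eta(W)$.

(iii) Let $\hat\Theta=(\check v,-\hat W^0)$ and $\Theta^{\rm db}_{kj}=\hat\Theta_{kj}+\mathbb E_n[u_j(y_k-\hat\Theta_{k\cdot}x)]$. Then

$$\max_{k,j}\sqrt n\,\big|\Theta^{\rm db}_{kj}-\Theta_{kj}-\mathbb E_n[u_j\varepsilon_k]\big|\le C\sqrt\ell\,\{\eta+\psi_\eta(W)\}.$$

Under Assumption 2, the same holds with $\hat W$ and $\psi_\eta(Q)$ in place of $\hat W^0$ and $\psi_\eta(W)$.

Since $\psi_\eta(W)\le s\eta+r$, this recovers the rates in both parts of ABC's theorem. Section 5 shows how much smaller $\psi_\eta(Q)$ can be. One cost is that our tuning uses $C_0$, whereas ABC's is pivotal.

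The next result moves the sparsity condition to the network.

**Theorem 2.** Suppose that Assumptions 1–3 hold and that $P$ has an $(s,r)$-sparse approximation. With probability at least $1-1/N$,

$$\|\hat W^{\rm c}-H^{-1}\|_2\le C\left\{\left(s\sqrt{\frac{\log^5N}{n}}\right)^{\alpha}+r\right\}.$$

The constant depends only on $C_0,\rho,q$.

**Example.** The *butterfly* of depth $k$ has layers $0,\dots,k$, each a copy of $\{1,\dots,d\}^k$. An agent in layer $a$ influences one in layer $a-1$, with weight $\rho/d$, if their labels agree outside coordinate $a$. Take $k=2$ and $d=\lfloor n^{1/3}\rfloor$, and add isolated agents so that $N=n$.

Then $K$ has a $d^2\times d^2$ block of entries $\rho^2/d^2\ll\eta$. The observable part of this block has spectral norm $\pi\rho^2+o_P(1)$. Hence (1) stays bounded away from zero for every choice of sparse approximation. Theorem 2 gives error $n^{-\alpha/6}$, up to logarithms.

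**Remark (computation).** The walk sum in Algorithm 2 is the expectation of a variable bounded by $B$, under the killed Markov chain with kernel $\hat Q$ started at $i$. Simulating $n$ runs per agent approximates all these sums within $CB\eta$ with high probability, by Hoeffding's inequality. Soft thresholding at that level then preserves (8) below, which is all that the proof requires of $\hat M$. Thus the guarantee is attainable in randomized polynomial time.

## 4. Applications

In ABC's pricing problem, expected revenue is $\Pi(p)=p^T(v-Wp)$ for $p\in[0,\bar p]^O$. We take $\bar p\le C_0$ and assume, as they do, that the maximizer $p^\star$ is interior. Given an estimate $W'$, let $\hat p$ be the projection of $(W'+W'^T)^{-1}\check v$ onto $[0,\bar p]^O$.

**Corollary 1.** Suppose that Assumptions 1 and 2 hold. On the event of Theorem 1, if $\|W'-W\|_2\le\Delta\le(1-\rho)/8$, then

$$\Pi(p^\star)-\Pi(\hat p)\le C|O|(\Delta^2+\eta^2).$$

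Under random participation on a network of degree $s$, the choice $W'=\hat W^{\rm c}$ therefore loses $O_P((s^2\log^5N/n)^\alpha)$ per observable agent whenever this quantity tends to zero.

## 5. Networks of Bounded Degree

Fix $d\ge2$. Let $\mathcal P(d,\rho)$ contain the networks that satisfy Assumption 2 and have at most $d$ nonzero off-diagonal entries in each row and column. Throughout this section $N\ge n$, $\eta\to0$, and $C_0\ge(1-\rho)^{-2}$. Define

$$\gamma(q)=\frac{\log(1/(q\rho))}{\log(d/\rho)}.$$

This function is strictly decreasing, and $\gamma(1/d)=1$. The best uniform rate that (1) gives on this class is $\eta^{\gamma(1)}$.

We call a rate $R$ *unavoidable* if, for all large $n$, every estimator has error at least $cR$ with probability at least $c$ on some instance satisfying Assumption 1. We call an estimator *pairwise* if its $(i,j)$ entry uses only the covariates and the outcomes of $i$ and $j$. Row-by-row regressions are pairwise. So is ABC's estimator with the thresholds of their Theorem 2.

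**Theorem 3.** Over $\mathcal P(d,\rho)$, each rate $R$ below is unavoidable in $\|\cdot\|_\diamond$. Algorithm 1 attains it: $\|\hat W-W\|_\diamond\le CR$ with probability $1-o(1)$, uniformly over the class.

| | Latent agents | Minimax rate $R$ |
|---|---|---|
| (i) | Any set of at most $m$ agents | $\min\{(m+1)\eta,\ \eta^{\gamma(1)}\}$ |
| (ii) | Random, $0<q<1/d$ | $\min\{\ell\eta,\ \eta^{\gamma(1)}\}$ |
| (iii) | Random, $1/d<q<1$ | $\min\{\ell^{\log_d(1/q)}\eta^{\gamma(q)},\ \eta^{\gamma(1)}\}$ |

For pairwise estimators, $\eta^{\gamma(1)}$ is unavoidable in all three cases.

For example, take $d=4$, $\rho=1/2$ and $N$ polynomial in $n$. Up to logarithms, ABC's estimator has rate $n^{-1/6}$. Ours is $n^{-1/3}$ at $q=1/2$ and $n^{-1/2}$ for $q<1/4$.

Since $\gamma(q)\to0$ as $d\to\infty$, Theorem 2 cannot hold in $\|\cdot\|_\diamond$ for any $q>0$. The next result shows that its sample size is nearly optimal and that it cannot hold for arbitrary latent sets.

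**Proposition 1.** In spectral norm:

(a) Under Assumption 3, $\min\{s\eta,1\}$ is unavoidable over $\mathcal P(s,\rho)$, with constants independent of $s$. This holds even for $q=0$.

(b) If the latent set is arbitrary, $\eta^{\gamma(1)}$ is unavoidable over $\mathcal P(d,\rho)$.

## 6. Conclusions

Under random participation, a sparse network permits accurate targeting even when its response matrix is far from sparse. Recovering every row and column is harder, and its cost is governed by percolation of the latent agents. We do not claim that the exponent in Theorem 2 is optimal. Finding the best exponent, extending that theorem to signed ties, and determining the exact rate at $q=1/d$ remain open.

## Appendix

We repeatedly use two elementary facts. First,

$$\|YZ\|_{\max}\le\min\{\|Y\|_\infty\|Z\|_{\max},\ \|Y\|_{\max}\|Z\|_1\}.$$

Second, $|Y|\le Z$ implies $\|Y\|\le\|Z\|$ in each of our norms. Under Assumption 2 we also have $K=\sum_{k\ge0}P^k\ge I$ and $\|K\|_\diamond\le1/(1-\rho)$.

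### A. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Expanding $M_{LL}^{-1}$ gives $Q=P_{OO}+\sum_{k\ge0}P_{OL}P_{LL}^kP_{LO}$, which is the stated sum.

View $P$ as the kernel of a killed Markov chain. A family of walks with a common start, none a prefix of another, describes disjoint events. Its total weight is thus at most 1, and at most $\rho$ if all the walks have positive length. Applying this to $P$ and $P^T$ gives $\|Q\|_\diamond\le\rho$. Finally, $W=\sum_{k\ge0}Q^k\ge Q$. ∎

*Proof of Theorem 1.* Each use of Bernstein's inequality below has failure probability at most $N^{-6}$, and there are at most $2(N+1)^2$ uses.

Let $g=(\Sigma^{-1}x)_j$, so that $E[gx]=e_j$ and $Eg^2\le C_0$. Since $|T(z)-z|\le\eta z^2$, we have $\|E[T(g)x]-e_j\|_\infty\le C\eta$. Each coordinate of $T(g)x$ has variance at most $C$ and magnitude at most $C/\eta$. By Bernstein's inequality, its sample mean deviates by at most $C\{\sqrt{\ell/n}+\ell/(n\eta)\}=2C\eta$. Hence the vector $(T(g^{(t)}))_t$ is feasible in Step 1.

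The variable $T(g)^2$ is at most $\eta^{-2}$, with mean at most $C_0$ and variance at most $C_0\eta^{-2}$. Bernstein's inequality therefore gives $\mathbb E_nu_j^2\le\mathbb E_nT(g)^2\le C$.

Now condition on the covariates, which determine $u_j$. The variables $u_j^{(t)}y_k^{(t)}$ are independent, and their average second moment is at most $C$. Their average mean is $\Theta_{k\cdot}\mathbb E_n[u_jx]$, which is within $2C_0C_1\eta$ of $\Theta_{kj}$. The same clipping and Bernstein bounds give $|\check\Theta_{kj}-\Theta_{kj}|\le\mu$.

If an estimate is within $\mu$ of $z$, its soft-thresholded value at level $\mu$ lies between 0 and $z$ and within $2\mu$ of $z$. Thus $|\hat W^0-W|\le\min(|W|,2\mu)$, proving (i).

For (ii), $H$ is feasible in Step 3. Any feasible $\check H$ satisfies $\|\check HW-I\|_{\max}\le4\mu$. Since $\check H-H=(\check HW-I)H$, we get $\|\check H-H\|_{\max}\le8\mu$. Consequently $0\le Q-\hat Q\le\min(Q,16\mu)$. The identity $W-\hat W=\hat W(Q-\hat Q)W$ and Lemma 1 prove (ii). They also give

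$$0\le\hat Q\le Q,\qquad 0\le\hat W\le W,\qquad\|W-\hat W\|_{\max}\le C\eta.\tag{3}$$

For (iii), the expression inside the absolute value equals $(\Theta-\hat\Theta)_{k\cdot}(\mathbb E_n[u_jx]-e_j)$. Apply Hölder's inequality with (i) or (ii). ∎

### B. Proof of Theorem 2

**Lemma 2.** We have $\phi(0)=1$, $|\phi|\le B$, and $|E\phi(\mathrm{Bin}(k,\pi))|\le\delta$ for every $k\ge1$.

*Proof.* If $\theta\le1$, then $|\phi|\le1$ and the expectation is $(q-\pi\theta)^k=0$. Otherwise put $\lambda=2\log(1/\delta)$. Then $|\phi(j)|\le E\theta^J=e^{\lambda(\theta-1)}=B$. The expectation equals

$$q^kE\sum_{j\le J}(-1)^j\binom kj=q^kE\Big[(-1)^J\binom{k-1}{J}\Big]=q^ke^{-\lambda}L_{k-1}(\lambda),$$

where $L_{k-1}$ is the Laguerre polynomial. For $\lambda\ge0$ it satisfies $|L_{k-1}(\lambda)|\le e^{\lambda/2}$ (Abramowitz and Stegun 1964, 22.14.12). ∎

Let $U,X,A,S$ be as in (2), and put $\chi=\min(K/\tau',1)$. These are deterministic $V\times V$ matrices. Note that $\tau\le1/4$ and $\sqrt{\tau\ell}=\delta/B^4$.

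**Lemma 3.**

(a) $\|(I-A)^{-1}\|_\diamond\le2/(1-\rho)^2$.

(b) $\|A-\chi\circ A\|_\diamond+\|S-\chi\circ S\|_\diamond\le C(\delta+r)$.

*Proof.* (a) We have $UP\le KP\le K$, and every entry of $UP$ is at most $\tau\rho$. Hence $UP\le U$, which means $A\ge0$.

Let $R=(I+P)/2$. Since $K_{ii}\ge1$ and $U_{ii}=\tau$,

$$AK=U\le K-\tfrac12I=KR.$$

Both $A$ and $R$ are nonnegative, so induction gives $A^k\le A^kK\le KR^k$. Sum over $k$, using $\|R\|_\diamond\le(1+\rho)/2$.

(b) Let $P'$ retain the entries of $P$ that are at least $\delta/s$. Then $\|P-P'\|_\diamond\le\psi_{\delta/s}(P)\le\delta+r$.

The walks from $i$ stopped at their first visit to $u$ have total weight $K_{iu}/K_{uu}$. Hence $K_{ij}\ge(1-\rho)K_{iu}K_{uj}$. Also $K_{ij}\ge K_{iu}P_{uj}$. Since $X$ is supported on $\{K>\tau\}$, the matrices $I$, $X$, $XP'$, $X^2$ and $XP'X$ are all supported on $\{K\ge\tau'\}$, where $\chi=1$.

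Now $A=I-X+XP$ and $S=X-X^2+XPX$. Therefore

$$|A-\chi\circ A|\le X(P-P'),\qquad|S-\chi\circ S|\le X(P-P')X.\qquad∎$$

**The algorithm without estimation noise.** Let $\tilde M$ be the output of Step 1 of Algorithm 2 with $Q$ in place of $\hat Q$, padded with zeros to size $V\times V$. Expanding each $Q$-step by Lemma 1 gives

$$\tilde M_{ij}=\frac{\mathbf 1\{i,j\in O\}}{\pi^{|\{i,j\}|}}\Big(I_{ij}-\sum_{\omega\in\Omega_V(i,j)}P(\omega)\,\phi(|O\cap\operatorname{int}\omega|)\Big).$$

For a matrix $Y$ that depends on $O$, let $\Delta_uY$ be the entrywise largest absolute change caused by switching the status of agent $u$. Then

$$|E\tilde M-M|\le\delta K,\qquad|\tilde M|\le CBK,\qquad\Delta_u\tilde M\le CB\,K_{\cdot u}K_{u\cdot}.\tag{4}$$

For the first bound, $\operatorname{int}\omega$ avoids $i$ and $j$, and it is empty only for the one-step walk. Independence and Lemma 2 give the claim. The second bound follows from $|\phi|\le B$. For the third, a switch affects only walks that contain $u$, and those from $i$ to $j$ have total weight at most $K_{iu}K_{uj}$.

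Define

$$\tilde A=\chi\circ(U\tilde M),\qquad\tilde S=\chi\circ(U-U\tilde MU),\qquad D=\tilde A-E\tilde A.$$

By (4) and Lemma 3(b),

$$\|E\tilde A-A\|_\diamond+\|E\tilde S-S\|_\diamond\le C(\delta+r).\tag{5}$$

The matrix $D$ need not be small. We show that it becomes small when multiplied by suitable matrices with small entries.

Call a deterministic matrix $\Gamma\ge0$ *diffuse* if $\|\Gamma\|_\diamond\le C$ and $\|\Gamma\|_{\max}\le C\tau$. The matrix $U$ is diffuse. The property survives sums, transposes, and multiplication on either side by a nonnegative matrix of bounded $\diamond$-norm. We use only a fixed number of these operations.

Call $Y=Y(O)$ *$\beta$-regular* if, for some diffuse $\Gamma$,

$$|Y|\le\beta\Gamma\quad\text{and}\quad\Delta_uY\le\beta\,\Gamma_{\cdot u}\Gamma_{u\cdot}\ \text{ for all }u.$$

With the diffuse matrix $F=C\,UK$, (4) gives

$$|\tilde A|,\ |D|\le BF,\qquad\Delta_u\tilde A=\Delta_uD\le B\,F_{\cdot u}K_{u\cdot}.\tag{6}$$

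**Lemma 4.** If $Y$ is $\beta$-regular, each of the following holds with probability at least $1-N^{-3}$:

(a) $\|Y-EY\|_2\le C\beta\sqrt{\tau\ell}$.

(b) $\|DY\|_2\le CB\beta\sqrt{\tau\ell}$.

*Proof.* We use the matrix Freedman inequality (Tropp 2011, Corollary 1.3). Let $Y_u$ be $N\times N$ martingale differences with $\|Y_u\|_2\le b$. Suppose that $\sum_uE_{u-1}Y_uY_u^T$ and $\sum_uE_{u-1}Y_u^TY_u$ both have spectral norm at most $\sigma^2$. Then

$$\Pr\Big(\big\|\textstyle\sum_uY_u\big\|_2\ge t\Big)\le2N\exp\Big(-\dfrac{t^2/2}{\sigma^2+bt/3}\Big).$$

(a) Reveal the statuses one at a time, and let $Y_u$ be the Doob differences of $Y$. By independence, $|Y_u|\le\beta\Gamma_{\cdot u}\Gamma_{u\cdot}$. Every row and column of $\Gamma$ has squared Euclidean norm at most $C\tau$. So we may take $b=C\beta\tau$. The two variance sums are bounded in absolute value, entrywise, by $C\beta^2\tau\,\Gamma\Gamma^T$ and $C\beta^2\tau\,\Gamma^T\Gamma$. So we may take $\sigma^2=C\beta^2\tau$. Since $\tau\ell\le1$, the claim follows.

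(b) By (6), $|DY|\le B\beta F\Gamma$ and

$$\Delta_u(DY)\le B\beta\{F_{\cdot u}(K\Gamma)_{u\cdot}+(F\Gamma)_{\cdot u}\Gamma_{u\cdot}\}.$$

Thus $DY$ is $B\beta$-regular, and (a) controls $DY-E[DY]$.

Let $D_u$ be the Doob differences of $D$. Since $ED=0$, orthogonality of martingale differences gives $E[DY]=\sum_uE[D_uY_u]$. Hence

$$|E[DY]|\le B\beta\sum_uF_{\cdot u}(K\Gamma)_{uu}\Gamma_{u\cdot}\le CB\beta\tau\,F\Gamma.$$

So $\|E[DY]\|_2\le CB\beta\tau$, which completes the proof. ∎

*Proof of Theorem 2.* The error is always at most $3/(1-\rho)$. We may therefore assume that $\delta+r$ is below a small constant. In particular, $\delta=(s\eta\ell^2)^\alpha$. We use Theorem 1 once and Lemma 4 three times, with total failure probability at most $1/N$.

**Step 1: stability.** Let $Y=\tilde A\tilde A^TD^T$. By (6), $|Y|\le B^3FF^TF^T$, and $\Delta_uY$ is at most

$$B^3\{F_{\cdot u}(KF^TF^T)_{u\cdot}+(FK^T)_{\cdot u}(F^TF^T)_{u\cdot}+(FF^TK^T)_{\cdot u}(F^T)_{u\cdot}\}.$$

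All six matrices whose rows or columns appear here are diffuse, so $Y$ is $B^3$-regular. Lemma 4(b) gives

$$\|D\tilde A\|_2^2=\|DY\|_2\le CB^4\sqrt{\tau\ell}=C\delta.$$

Next, observe that

$$(I+D)(I-\tilde A)=I-E\tilde A-D\tilde A=:\Xi.\tag{7}$$

By (5), $\Xi$ is within $C(\sqrt\delta+r)$ of $I-A$ in spectral norm. Lemma 3(a) then gives $\|\Xi^{-1}\|_2\le C$. Hence $(I-\tilde A)^{-1}=\Xi^{-1}(I+D)$ exists and has spectral norm at most $CB$.

**Step 2: sampling error.** Let $Z=\tilde S-(I-\tilde A)U$. By (4),

$$|Z|\le CB(U+UKU),\qquad\Delta_uZ\le CB(UK)_{\cdot u}(KU)_{u\cdot}.$$

So $Z$ is $B$-regular. By (2) and (5), $\|EZ\|_2\le C(\delta+r)$. The two parts of Lemma 4 now give

$$\|(I-\tilde A)^{-1}\tilde S-U\|_2=\|\Xi^{-1}(Z+DZ)\|_2\le C(\delta+r).$$

The columns of $\tilde A$ indexed by $L$ vanish, so $I-\tilde A$ is block lower triangular. Therefore the $OO$ block of $(I-\tilde A)^{-1}\tilde S$ is

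$$U^\circ=(I-\tilde A_{OO})^{-1}\tilde S_{OO}.$$

It follows that $\|U^\circ-U_{OO}\|_2\le C(\delta+r)$ and $\|(I-\tilde A_{OO})^{-1}\|_2\le CB$.

**Step 3: estimation error.** By (3), $0\le\hat Q(\omega)\le Q(\omega)$ for every walk. Summing over walks gives $|\hat M-\tilde M_{OO}|\le B\pi^{-2}(W-\hat W)$. Thus

$$\|\hat M-\tilde M_{OO}\|_{\max}\le CB\eta,\qquad\|\hat M\|_\diamond\le CB.\tag{8}$$

The matrices $\hat U\hat M$ and $\hat U-\hat U\hat M\hat U$ therefore have $\diamond$-norm at most $CB$. Since $\tilde M$ is supported on $O\times O$, they are entrywise within $CB\eta$ of the $OO$ blocks of $U\tilde M$ and $U-U\tilde MU$.

We also have $\|\hat\chi-\chi_{OO}\|_{\max}\le C\eta/\tau'$ and $\|\chi\|_\diamond\le C/\tau'$. Using $\|Y\circ Y'\|_\diamond\le\|Y\|_{\max}\|Y'\|_\diamond$, we obtain

$$\|\hat A-\tilde A_{OO}\|_\diamond+\|\hat S-\tilde S_{OO}\|_\diamond\le\frac{CB\eta}{\tau'}\le\frac{CB^{17}s\eta\ell^2}{\delta^5}=\frac{C\delta}{B}.$$

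The last equality holds because $s\eta\ell^2=\delta^{1/\alpha}=\delta^6B^{-18}$.

Since $\delta$ is small, Step 2 now gives $\|(I-\hat A)^{-1}\|_2\le CB$. Consequently

$$(I-\hat A)^{-1}\hat S-U^\circ=(I-\hat A)^{-1}\{\hat S-\tilde S_{OO}+(\hat A-\tilde A_{OO})U^\circ\}$$

has spectral norm at most $C\delta$.

Finally, $\hat W-\hat U$ and $X_{OO}$ differ entrywise by at most $C\eta$. Both vanish where $W\le\tau$, so their difference has $\diamond$-norm at most $C\eta/\tau\le C\delta$. Since $W=X_{OO}+U_{OO}$, the total error is at most $C(\delta+r)$. For small $\delta+r$, the replacement by zero in Algorithm 2 is therefore not triggered. ∎

### C. Proof of Corollary 1

Since $H=I-Q$ with $\|Q\|_2\le\rho$,

$$z^TWz=(Wz)^TH(Wz)\ge(1-\rho)\|Wz\|_2^2\ge\tfrac14(1-\rho)\|z\|_2^2.$$

So the eigenvalues of $W'+W'^T$ are at least $(1-\rho)/4$. The first-order condition is $(W+W^T)p^\star=v$, and projection is nonexpansive. Hence

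$$\|\hat p-p^\star\|_2\le C\{\|\check v-v\|_2+\Delta\|p^\star\|_2\}\le C\sqrt{|O|}\,(\eta+\Delta).$$

The revenue loss equals $(\hat p-p^\star)^TW(\hat p-p^\star)$, and the claim follows. ∎

### D. Proofs of Section 5

Let $k$ be the largest integer with $(\rho/d)^k\ge\eta$, and let $h=\lceil\log_d\ell\rceil$. Then

$$\rho^k\asymp\eta d^k\asymp\eta^{\gamma(1)},\qquad\eta d^kq^{k-h}\asymp\ell^{\log_d(1/q)}\eta^{\gamma(q)}.\tag{9}$$

#### D.1. Upper bounds

By Theorem 1(ii), it suffices to bound $\psi_\eta(Q)$. The matrix $\sum_{j\le k}P^j$ has at most $2d^k$ nonzero entries per row and column. So, for every latent set,

$$\psi_\eta(Q)\le\psi_\eta(W)\le2\eta d^k+\rho^{k+1}/(1-\rho)\le C\eta d^k.$$

If $|L|\le m$, each row and column of $Q$ has at most $1+d(m+1)$ nonzero entries. This proves the upper bound in (i).

For random participation, fix an agent $i$ and condition on $i\in O$. We reveal statuses gradually, starting from the revealed set $\mathcal R=\{i\}$. The *frontier* $\mathcal F$ consists of the unrevealed agents $j$ with $P_{uj}>0$ for some $u\in\{i\}\cup(\mathcal R\cap L)$. The *mass* $\nu(j)$ of $j\in\mathcal F$ is the total weight of the walks from $i$ to $j$ with interior in $\mathcal R\cap L$.

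Cut each walk at its first unrevealed vertex and apply the prefix bound from the proof of Lemma 1. This gives

$$\sum_{j\in O}\min(Q_{ij},\eta)\le\eta|\mathcal R|+\nu(\mathcal F).\tag{10}$$

The same argument shows that, after revealing a set $\mathcal E\subseteq\mathcal F$, the new frontier has mass at most $\nu(\mathcal F\setminus\mathcal E)+\rho\,\nu(\mathcal E\cap L)$. Its size is at most $|\mathcal F\setminus\mathcal E|+d|\mathcal E\cap L|$.

*Case $qd<1$.* Reveal frontier agents one at a time. If the process lasts $t$ steps, the frontier then has size at most $d+d\,\mathrm{Bin}(t,q)-t$. By Hoeffding's inequality, it empties within $C\ell$ steps with probability at least $1-N^{-8}$. Then (10) is at most $C\eta\ell$.

*Case $qd>1$.* If $k\le h$, the bound $C\eta d^k$ suffices. Otherwise, first reveal the whole frontier $h-1$ times. Its size is then at most $f_1=d^h$, and its mass is at most $\nu_1=\rho^h$. Run stages $a=1,\dots,k-h$, where stage $a$ starts with size at most $f_a$ and mass at most $\nu_a$.

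In stage $a$, reveal agents one at a time as long as some frontier agent has mass above $\nu_a/(\ell a^4)$, always choosing such an agent. Each step removes at least a fraction $1-\rho$ of that agent's mass from the total. So there are at most $\ell a^4/(1-\rho)$ steps. Afterwards,

$$|\mathcal F|\le f_a+C\ell a^4,\qquad\sum_{j\in\mathcal F}\nu(j)^2\le\frac{\nu_a^2}{\ell a^4}.$$

Now reveal the whole frontier. By Hoeffding's inequality, with conditional probability at least $1-2N^{-8}$,

$$\nu(\mathcal F\cap L)\le(q+2a^{-2})\nu_a,$$

$$|\mathcal F\cap L|\le q|\mathcal F|+2\sqrt{\ell|\mathcal F|}\le(q+a^{-2})|\mathcal F|+\ell a^2.$$

We may therefore take

$$\nu_{a+1}=\rho(q+2a^{-2})\nu_a,\qquad f_{a+1}=d(q+a^{-2})f_a+C\ell a^4.$$

Both $\prod_a(1+2/(qa^2))$ and $\sum_aa^4(qd)^{-a}$ converge, and $\ell\le d^h$. Hence $\nu_a\le C\rho^h(q\rho)^a$ and $f_a\le Cd^h(qd)^a$. After the last stage,

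$$|\mathcal R|\le Cd^kq^{k-h},\qquad\nu(\mathcal F)\le C\rho^kq^{k-h}.$$

By (9), the right side of (10) has the required order.

In both cases, apply the same argument to $P^T$ and take a union bound over rows, columns and stages. ∎

#### D.2. Lower bounds

We use random acyclic networks made of disjoint components. Each component has one or more *receivers*, who influence nobody, and several *slots*. Slot $u$ has a private pool of $\lfloor N^{1/4}\rfloor$ agents, whom nobody influences. One member $J_u$ of the pool is attached to the component so that $K_{iJ_u}=b:=c_0\eta$ for every receiver $i$ of that component. The other members are isolated. The $J_u$ are uniform and independent of each other and of $O$. The rest of the network is known, and $c_0\le\rho$ is a small constant.

Intercepts and latent covariates are zero. Observable covariates may have any law on $[-1,1]^O$ allowed by Assumption 1, such as independent signs. Shocks are standard normal and independent of the covariates. They are independent across agents, except that the receivers of one component share a single shock. Assumption 1 then holds.

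A slot is *hidden* if the only observable agents that $J_u$ influences, directly or indirectly, are receivers. This property does not depend on the value of $J_u$. For deterministic latent sets, all pools are observable and we read $\pi=1$.

**Lemma 5.** Condition on $O$. Suppose that at least a fraction $\pi/2$ of each pool is observable, and that some component has $R\ge1$ observable receivers and $z\ge1$ hidden slots. For large $N$, every estimator $W'$ satisfies, with probability at least $\pi/8$,

$$\|W'-W\|_\infty\ge cz\eta\quad\text{and}\quad\|W'-W\|_2\ge c\sqrt{Rz}\,\eta.$$

For pairwise estimators, $z$ may count all slots of the component.

*Proof.* Let $f$ and $f^\star$ be the averages of the rows of $W'$ and $W$ over the $R$ receivers. Let $\hat J_u$ maximize $f_j$ over the observable part of pool $u$.

Fix a hidden slot $u$. Disclose all covariates, all other $J_{u'}$, and all shocks except the shared shock $\xi_{\rm rec}$ of this component. The data then depend on $J_u$ only through

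$$b\big(\xi^{(t)}_{J_u}-p^{(t)}_{J_u}\big)+\xi^{(t)}_{\rm rec},\qquad t\le n.$$

For a pairwise estimator, the same is true of the data used by $\hat J_u$, whether or not $u$ is hidden.

For each value of $J_u$, the Kullback–Leibler divergence of this information from its law with $b=0$ in the display is at most $nb^2=c_0^2\ell$. For small $c_0$ and large $N$, Fano's inequality gives

$$\Pr(\hat J_u=J_u)\le\frac{c_0^2\ell+\log2}{\log\lfloor N^{1/4}\rfloor}\le\frac\pi4.$$

Call $u$ *missed* if $J_u\in O$ and $\hat J_u\ne J_u$. Each of the $z$ slots is missed with probability at least $\pi/4$. Hence at least $\pi z/8$ of them are missed with probability at least $\pi/8$.

For a missed slot, $f^\star_{J_u}=b$, $f^\star_{\hat J_u}=0$ and $f_{\hat J_u}\ge f_{J_u}$. These two coordinates contribute at least $b$ to $\|f-f^\star\|_1$ and at least $b^2/2$ to $\|f-f^\star\|_2^2$. Finally,

$$\|W'-W\|_\infty\ge\|f-f^\star\|_1,\qquad\|W'-W\|_2\ge\sqrt R\,\|f-f^\star\|_2.\qquad∎$$

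Under random participation, the condition on the pools holds with probability $1-o(1)$. In each application below, averaging over the $J_u$ yields a fixed network on which the bound holds.

*Lower bounds in Theorem 3.* Use $\lfloor N^{1/8}\rfloor$ components, each a complete $d$-ary tree of depth $g\le k$. The root is the only receiver, and each child influences its parent with weight $\rho/d$. Each leaf has one slot, attached with weight $b(d/\rho)^g\le\rho$. Since $d^k\le1/\eta\le\sqrt N$, the trees and pools fit among $N$ agents for large $N$. The remaining agents are isolated, and the network lies in $\mathcal P(d,\rho)$.

For (i), take the largest $g\le k$ with $d+\dots+d^g\le m$, allowing $g=0$. Make exactly the nonroot vertices of one tree latent. Then $z=d^g\ge c\min\{m+1,d^k\}$.

For (ii) and (iii), let $h'\le k$ be the largest integer with $q^{2d^{h'}}\ge N^{-1/16}$. Then $|h'-\min(h,k)|\le C$. In a tree of depth at least $h'$, the root is observable and levels $1,\dots,h'$ are entirely latent with probability at least $\pi N^{-1/16}$.

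In (ii), take $g=h'$. On this event $z=d^{h'}\ge c\min\{\ell,d^k\}$.

In (iii), take $g=k$. Given the event, $z$ is the size of generation $k-h'$ of a branching process with $d^{h'}$ ancestors and offspring law $\mathrm{Bin}(d,q)$. Thus

$$Ez=d^kq^{k-h'},\qquad\frac{\operatorname{Var}z}{(Ez)^2}\le\sum_{a\ge1}(qd)^{-a}\le C.$$

By the Paley–Zygmund inequality, $z\ge Ez/2$ with conditional probability at least $c$.

In both cases, the trees succeed independently, each with probability at least $cN^{-1/16}$. So some tree succeeds with probability $1-o(1)$. Lemma 5 and (9) give all three rates.

For pairwise estimators, take $g=k$ and any tree with an observable root. Lemma 5 applies with $z=d^k$. ∎

*Proof of Proposition 1.* (a) Replacing $s$ by $\min\{s,\lfloor1/\eta\rfloor\}$, assume $s\eta\le1$. Use $s$ receivers and $s$ slots, and let every $J_u$ influence every receiver directly with weight $b$. This network lies in $\mathcal P(s,\rho)$, and all slots are hidden. Moreover, $R\ge\pi s/2$ with probability at least $\pi/2$. Lemma 5 gives error at least $cs\eta$.

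(b) Use the butterfly of depth $k$, which has at most $(k+1)\sqrt N$ agents. Layer 0 consists of observable receivers, and the other layers are latent. Attach one slot to each agent of layer $k$, with weight $b(d/\rho)^k$. Exactly one path joins each receiver to each such agent, so $K_{iJ_u}=b$. Lemma 5 applies with $R=z=d^k$, and (9) gives the claim. ∎
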